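# A DIRECT PROOF OF THE CONVEX HULL FORMULA FOR THE STRICT LOWER SUBDIFFERENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu, Rubinov and Glover showed, under further standing assumptions, that the strict lower subdifferential of a quasiconvex function at an extreme point of its level set is the subdifferential of the convex hull of the function restricted to that set. We prove this in a few lines from the definitions, without conjugacy, closure, separation or compactness. The proof applies to an arbitrary function, provided that either the strict lower subdifferential is nonempty or the level set is convex with the given point as an extreme point. We also give a complete short proof of their optimality condition for minimizing a locally Lipschitz function over a convex set on which it is lower subdifferentiable. Here the point tested must have a bounded strict level set and must not be a nonglobal local minimizer on the whole space.

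## 1. Introduction

This note concerns the link between strict lower subdifferentiability and ordinary convex analysis. Plastria [3] introduced lower subgradients in order to extend the cutting plane method to a class of quasiconvex functions. The strict variant also goes by the name of Gutiérrez [1]. Calculus rules for quasiconvex subdifferentials are developed by Penot and Zălinescu [4], and optimality conditions are studied by Linh and Penot [2].

The result that we take as the main theorem of Xu, Rubinov and Glover is [6, Theorem 3.1]. Let $f$ be quasiconvex and lower semicontinuous, with closed convex domain, and let $f_y$ be its restriction to the level set through $y$. The theorem says that if $\partial_s^- f(y)$ is nonempty and $y$ is an extreme point of that level set, then

$$\partial_s^- f(y)=\partial(\operatorname{co} f_y)(y). \tag{1}$$

The proof in [6], which is the only published proof of this statement known to us, passes through the closed convex hull. A lemma on the Fenchel biconjugate, taken from the literature, serves to show that $\operatorname{co} f_y$ is closed. This function is then represented as a supremum of affine functions. Compactness of the level set is used along the way, although it is not among the hypotheses.

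We remove all of these steps. Our proof uses only that the epigraph of an affine function is convex. It shows that either of the two assumptions at $y$ is enough by itself, and that no semicontinuity or boundedness is needed. Avoiding the closure matters, since $\operatorname{co} f_y$ can fail to be closed under the stated hypotheses of [6] (Example 3.1).

We claim no new principle of convex analysis. It is classical that a function and its convex hull have the same affine minorants. The closest textbook result is that a function and its *closed* convex hull have the same value and subdifferential wherever the function has a subgradient [7, Section 2.4], and case (a) of Theorem 3.1 below can also be deduced from it. The equality $(\operatorname{co} f_y)(y)=f(y)$ at an extreme point is stated in [6, Lemma 3.2]. Our contribution is to reduce the whole theorem to these elementary observations, each proved where it is used.

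Section 2 fixes the notation. Section 3 contains the proof of (1), its consequences and two examples. Section 4 treats the optimality condition [6, Theorem 4.1]; there we keep the outline of the original argument, discard some assumptions and supply a missing step. The results of [6] on inequality constraints and descent methods are not considered.

## 2. Strict lower subdifferentiability - definitions

We use the notation of [6]. Thus $[x,y]$ is the inner product on $\mathbb R^n$, $\|\cdot\|$ is the Euclidean norm and $\mathbb R_{+\infty}=\mathbb R\cup\{+\infty\}$. For $f:\mathbb R^n\to\mathbb R_{+\infty}$ and $y\in\operatorname{dom} f=\{x:f(x)<+\infty\}$, put

$$S_f(y)=\{x:f(x)\le f(y)\},\qquad T_f(y)=\{x:f(x)<f(y)\}.$$

The *strict lower subdifferential* and the *lower subdifferential* of $f$ at $y$ are, respectively,

$$\partial_s^- f(y)=\{v:(\forall x\in S_f(y))\ [v,x-y]\le f(x)-f(y)\},$$

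$$\partial^- f(y)=\{v:(\forall x\in T_f(y))\ [v,x-y]\le f(x)-f(y)\}.$$

One calls $f$ *lower subdifferentiable* at $y$ when $\partial^- f(y)\ne\emptyset$.

The *convex hull* of $g:\mathbb R^n\to\mathbb R_{+\infty}$ is the function

$$(\operatorname{co} g)(x)=\inf\{r:(x,r)\in\operatorname{co}(\operatorname{epi} g)\},$$

where $\operatorname{epi} g=\{(x,r)\in\mathbb R^n\times\mathbb R:g(x)\le r\}$. It may take the value $-\infty$, and it satisfies $\operatorname{co} g\le g$.

For a convex function $h$ that is finite at $y$, and for $\varepsilon\ge0$, write

$$\partial_\varepsilon h(y)=\{v:(\forall x\in\mathbb R^n)\ h(y)+[v,x-y]-\varepsilon\le h(x)\},\qquad \partial h(y)=\partial_0h(y).$$

The normal cone to a convex set $C$ at $y\in C$ is $N(y,C)=\{v:(\forall x\in C)\ [v,x-y]\le0\}$.

## 3. The convex hull formula

In this section $f:\mathbb R^n\to\mathbb R_{+\infty}$ is arbitrary and $y\in\operatorname{dom} f$. Define

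$$f_y(x)=\begin{cases}f(x)&x\in S_f(y),\\ +\infty&\text{otherwise.}\end{cases}$$

**THEOREM 3.1.** *Suppose that at least one of the following holds:*

(a) *$\partial_s^- f(y)\neq\emptyset$;*

(b) *$S_f(y)$ is convex and $y$ is an extreme point of it.*

*Then $(\operatorname{co} f_y)(y)=f(y)$ and $\partial_s^- f(y)=\partial(\operatorname{co} f_y)(y)$.*

PROOF. For $v\in\mathbb R^n$ let $a_v(x)=f(y)+[v,x-y]$. Then

$$v\in\partial_s^- f(y)\iff a_v\le f_y\iff a_v\le\operatorname{co} f_y. \tag{2}$$

The first equivalence is the definition. The second holds because the convex set $\operatorname{epi} a_v$ contains $\operatorname{epi} f_y$ exactly when it contains $\operatorname{co}(\operatorname{epi} f_y)$. The last condition in (2) reads $v\in\partial(\operatorname{co} f_y)(y)$ as soon as $(\operatorname{co} f_y)(y)=f(y)$. Since $\operatorname{co} f_y\le f_y$, it remains to check that $(\operatorname{co} f_y)(y)\ge f(y)$.

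In case (a), take any $v\in\partial_s^- f(y)$ and evaluate the last inequality of (2) at $y$.

In case (b), write any $(y,r)\in\operatorname{co}(\operatorname{epi} f_y)$ as a convex combination, with positive weights, of points $(x_i,r_i)\in\operatorname{epi} f_y$. The $x_i$ lie in $S_f(y)$, so extremality gives $x_i=y$ for all $i$. Hence every $r_i\ge f(y)$, and so $r\ge f(y)$. ∎

The hypotheses of [6, Theorem 3.1] include both (a) and (b), so the proof of that theorem is already complete after case (a). Case (b) shows that the standing assumption of nonemptiness in [6] can be dropped instead. It also gives [6, Corollary 3.1] without boundedness of the domain or semicontinuity.

**COROLLARY 3.1.** *Let $\operatorname{dom} f$ be convex, and suppose that*

$$f(\alpha x+(1-\alpha)z)<\max\{f(x),f(z)\}$$

*for all distinct $x,z\in\operatorname{dom} f$ and all $\alpha\in(0,1)$. Then* (1) *holds at every $y\in\operatorname{dom} f$.*

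PROOF. If $x,z\in S_f(y)$ are distinct, then $f<f(y)$ on the open segment joining them. This segment therefore lies in $S_f(y)$ and misses $y$, which gives (b). ∎

The same reasoning covers the strict lower $\varepsilon$-subdifferential

$$\partial^-_{s,\varepsilon}f(y)=\{v:(\forall x\in S_f(y))\ [v,x-y]-\varepsilon\le f(x)-f(y)\},$$

and so extends [6, Proposition 3.2].

**PROPOSITION 3.1.** *Under* (a) *or* (b), *we have $\partial^-_{s,\varepsilon}f(y)=\partial_\varepsilon(\operatorname{co} f_y)(y)$ for every $\varepsilon>0$.*

PROOF. As in (2), $a_v-\varepsilon\le f_y$ if and only if $a_v-\varepsilon\le\operatorname{co} f_y$. Now use $(\operatorname{co} f_y)(y)=f(y)$. ∎

The next example shows that the identity $\operatorname{cl}\operatorname{co} f_y=\operatorname{co} f_y$ of [6, Lemma 3.2] can fail when the level set is unbounded. Theorem 3.1 is unaffected.

**EXAMPLE 3.1.** Let $Q$ be the closed nonnegative quadrant of $\mathbb R^2$, and set

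$$f(x)=\begin{cases}-x_1&x\in Q,\ x_2\ge1,\\ 0&x\in Q,\ x_2<1,\\ +\infty&x\notin Q.\end{cases}$$

The set $\{x:f(x)\le r\}$ is $Q$ for $r\ge0$ and is $\{x:x_1\ge-r,\ x_2\ge1\}$ for $r<0$. Thus $f$ is quasiconvex and lower semicontinuous. The point $y=0$ is an extreme point of $S_f(y)=Q$, we have $f_y=f$, and $(-1,0)\in\partial_s^-f(y)$. So all the hypotheses of [6, Theorem 3.1] hold.

A convex combination of points of $Q$ that equals $(1,0)$ can give positive weight only to points with $x_2=0$. Hence $(\operatorname{co} f)(1,0)=0$. For $0<\delta<1$, on the other hand,

$$(\operatorname{co} f)(1,\delta)\le\delta f(1/\delta,1)+(1-\delta)f(0,0)=-1.$$

Therefore $\operatorname{co} f_y$ is not lower semicontinuous at $(1,0)$.

Conditions (a) and (b) cannot both be omitted.

**EXAMPLE 3.2.** Let $f(x)=\min\{|x|,1\}$ on $[-2,2]$ and $f(x)=+\infty$ elsewhere, and take $y=3/2$. Then $(\operatorname{co} f_y)(x)=|x|/2$ on $[-2,2]$, so $\partial(\operatorname{co} f_y)(y)=\{1/2\}$. But $(\operatorname{co} f_y)(y)\ne f(y)$, so $\partial_s^-f(y)=\emptyset$ by Theorem 3.1.

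## 4. An optimality condition

Let $f:\mathbb R^n\to\mathbb R$, let $C\subseteq\mathbb R^n$ be convex, and consider the problem

$$(P)\qquad \min f(x)\quad\text{subject to } x\in C.$$

In [6, Theorem 4.1] the function $f$ is assumed to be essentially quasiconvex on $C$. All that we need from this assumption is the following condition at the point $x^*\in C$ being tested.

**ASSUMPTION 4.1.** *If $x^*$ is a local minimizer of $f$ on $\mathbb R^n$, then it is a global minimizer of $f$ on $\mathbb R^n$.*

As in the proof in [6], minimizers must be understood relative to $\mathbb R^n$ rather than to $C$. For instance, take $f(x)=\min\{|x|,1\}$ on $\mathbb R$, $C=[2,4]$ and $x^*=3$. Then $f$ is constant on $C$, and $1\in\partial^-f(y)$ for all $y\in C$. The point $x^*$ is optimal, yet (3) below fails.

**THEOREM 4.1.** *Let $f$ be locally Lipschitz on $\mathbb R^n$ and lower subdifferentiable at each point of the convex set $C$. Let $x^*\in C$ satisfy Assumption 4.1, and let $T_f(x^*)$ be bounded. Then $x^*$ solves $(P)$ if and only if*

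$$0\in\partial^-f(x^*)+N(x^*,C). \tag{3}$$

We use the separation theorem in the following form [5, Section 11]: if $A,B\subseteq\mathbb R^n$ are nonempty, convex and disjoint, then there is a unit vector $u$ with $[u,a]\le[u,b]$ for all $a\in A$ and $b\in B$.

PROOF. Write $T=T_f(x^*)$. If $T=\emptyset$, then $x^*$ is optimal and $\partial^-f(x^*)=\mathbb R^n$, so both statements hold. Assume now that $T\neq\emptyset$. The set $T$ is open, and $x^*\in\operatorname{cl}T$ by Assumption 4.1.

Suppose that $v\in\partial^-f(x^*)$ and $-v\in N(x^*,C)$. A point $x\in T\cap C$ would satisfy $0\le[v,x-x^*]\le f(x)-f(x^*)<0$. Hence $x^*$ is optimal.

Conversely, let $x^*$ be optimal. Given $y\in C$, choose $w\in\partial^-f(y)$. Since $T\subseteq T_f(y)$, the inequality $[w,x-y]<0$ holds for $x\in T$, and hence for $x\in\operatorname{co}T$. So $y\notin\operatorname{co}T$. Separating $\operatorname{co}T$ from $C$, we obtain a unit vector $u$ such that

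$$[u,x]\le[u,y]\qquad(x\in T,\ y\in C).$$

Letting $x\to x^*$ gives $-u\in N(x^*,C)$. Taking $y=x^*$ gives $[u,x-x^*]\le0$ on $T$, and this inequality is strict because $T$ is open.

Let $L>0$ be a Lipschitz constant for $f$ on a closed ball with centre $x^*$ that contains $T$. For $x\in T$, put $t=[u,x^*-x]>0$ and $z=x+tu$. Then $[u,z-x^*]=0$, so $z\notin T$. Also $\|z-x^*\|^2=\|x-x^*\|^2-t^2$, so $z$ lies in the ball. Consequently

$$f(x^*)\le f(z)\le f(x)+Lt=f(x)-[Lu,x-x^*].$$

Thus $Lu\in\partial^-f(x^*)$ and $-Lu\in N(x^*,C)$, which is (3). ∎

The separation and projection steps are those of [6], and the Lipschitz estimate goes back to Plastria [3]. The additional step is the verification that $C$ misses $\operatorname{co}T$. It is needed because $T$ lies outside $C$, where quasiconvexity on $C$ gives no information. The proof does not require $C$ to be closed or to have an interior point. Nor does it use [6, Assumption 4.1], which asks that $f$ attain its infimum at the origin and nowhere on $C$.
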